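# Random Forests Can Reach the Optimal Classification Boundary for Independent Rare and Weak Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When useful inputs are rare and individually weak, a sharp boundary separates the problems that can be learned from those on which every classifier fails. We show that a random forest can reach this boundary. The data have two exactly balanced classes and conditionally independent continuous inputs. The trees use Gini splits on randomly selected inputs, are grown to purity, and follow a specified rule for placing a threshold between adjacent training values. The number of inputs tried at a node is tuned on held-out cases. If a median split retains asymptotically all the information in an input, as it does for double exponential noise, the forest attains the boundary with the exact constant. Without bagging this holds throughout the rare and weak range, and with bagging it holds on an explicit part of that range. For Gaussian noise, the same forests need at most $\pi/2+o(1)$ times the optimal sample size. Meanwhile the error of a single tree tends to one half. The proof estimates the strength of the forest and the variance of its margin.

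**Keywords:** classification, ensemble, weak inputs, phase diagram

## 1. Forests and weak inputs

### 1.1. Introduction

Section 9 of Breiman (2001) describes an experiment with 1,000 weak, conditionally independent inputs. With 25 inputs tried at each node, the trees had an average error of 60% and their vote had an error of 2.8%. Naive Bayes, which was built on the correct model, had 6.2%. The Bayes rate was 1%. This raises a question that consistency theory does not answer: on data with many weak inputs, how close does a forest come to the best that can be learned?

A precise standard is now available. Donoho and Jin (2008, 2009), Jin (2009), and Ingster, Pouet and Tsybakov (2009) found the boundary of learnability for Gaussian data with rare and weak inputs. Fan, Jin and Yao (2013) extended it to correlated inputs. In this range, a linear rule using all the estimated mean differences is overwhelmed by noise. The boundary is reached by rules designed for the model, which threshold these differences first.

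Existing results on forests mostly concern stronger signals. Biau (2012) assumes that splits concentrate on the relevant inputs. Scornet, Biau and Vert (2015), Syrgkanis and Zampetakis (2020), Chi et al. (2022), and Klusowski and Tian (2024) give consistency or rates when greedy trees can themselves find the structure. The benefits of random input selection are studied by Mentch and Zhou (2020), Mei, Fan and Lv (2024), and, for forward selection, Chen et al. (2025). There are also negative results. Nakayama (2027) shows that a forest with a fixed number of trees and training cases fails on dense weak signals. Chetverikov, Shaikh and Wilhelm (2026) show that deep forests can be inconsistent.

We prove that a forest of unpruned greedy trees can attain the boundary, under the conditions summarized in the abstract and stated in Theorem 2.4. The same labels are used to choose the splits and to label the leaves. There is no screening of inputs, depth limit, or restriction on unbalanced cuts. To our knowledge, no such sharp threshold has been proved for a greedy forest.

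The trees do not succeed by finding the useful inputs. With probability tending to one, the path of a test case through a given tree meets none of them. The accuracy belongs to the vote alone.

One tool is the decomposition of Hoeffding (1948) and Efron and Stein (1981). Mentch and Hooker (2016) and Wager and Athey (2018) apply it to forests by decomposing over cases. We decompose first over inputs, and then over cases within one input.

### 1.2. Outline of paper

Section 2 defines the data and the forest and states the results. Section 3 studies one input at one node, and Section 4 follows a test case down a tree. Strength is bounded in Section 5 and the variance of the margin in Section 6. Section 7 chooses the number of inputs to try, and Section 8 discusses the result and its limits. The appendices contain the tail estimates and the lower bound for all classifiers.

## 2. Characterizing the accuracy on weak inputs

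### 2.1. The data

Let the number of inputs $M$ tend to infinity, and put $L=\log M$. Fix
$$0<\theta<1,\qquad (1-\theta)/2<\beta<1-\theta,\qquad r>0 .$$

**Definition 2.1.** There are $N=M^{\theta+o(1)}$ training cases, exactly half with each label $y_i=\pm1$. The label $y_0$ of the test case is a fair sign. The inputs have independent unknown *types* $\sigma_j$, equal to $0$ with probability $1-\varepsilon$ and to each of $\pm1$ with probability $\varepsilon/2$, where $\varepsilon=M^{-\beta}$. An input is *useful* if $\sigma_j\ne0$ and *null* otherwise.

Given types and labels, the entries $x_{ij}$, $0\le i\le N$, are independent with densities $1+\sigma_jy_ig(x)$ on $[0,1]$. Here $g$ depends on $M$ and has integral zero. With $\Gamma(t)=\int_0^tg$, assume that $\sup|g|\le\gamma:=L^2/\sqrt N$ and
$$\sup_t\frac{N\Gamma(t)^2}{t(1-t)}=(2r+o(1))L,\qquad 4N\Gamma(1/2)^2=(2r+o(1))L. \tag{1}$$

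Thus $r$ measures the best population split of a useful input, and the median is asymptotically a best split.

The forest will use only the ordering of values within each input. It therefore makes no difference if an input is transformed by its marginal distribution function given its type. This gives three examples, in each of which $N\mu^2=2r_0L$.

i. If $g(x)=\mu\,\mathrm{sgn}(1/2-x)$, then $r=r_0$.

ii. If $x_{ij}$ is $\sigma_jy_i\mu$ plus noise with density $e^{-|x|}/2$, then $r=r_0$. In the original coordinate, $g=\pm\tanh\mu$ outside $[-\mu,\mu]$.

iii. If the noise is standard normal, then $r=2r_0/\pi$. Here $g=\tanh(\mu x)$, and $2/\pi$ is the largest squared correlation of a normal variable with the indicator of a half-line. Clipping $g$ at $\pm\gamma$ changes the law of the data by less than any power of $M$.

The boundary found in the work cited above is
$$r^*=\begin{cases}\beta-(1-\theta)/2,&\beta\le 3(1-\theta)/4,\\[2pt] \big(\sqrt{1-\theta}-\sqrt{1-\theta-\beta}\big)^2,&\beta>3(1-\theta)/4.\end{cases}$$

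### 2.2. The forest

**Definition 2.2.** Each tree gives weights $w_i$ to the training cases. Without bagging all weights are 1, and we set $v=1$. With bagging they are the multiplicities in a bootstrap sample of size $N$, and we set $v=2$. The root holds the cases of positive weight.

A pure node is a leaf and votes for its class. At any other node, $F$ *candidates* are drawn from the inputs without replacement. The node is split by the candidate and cut giving the largest decrease in weighted Gini impurity. This candidate is the *winner*. Ties between candidates are broken by independent uniform *marks*, and ties within a candidate by taking the leftmost cut.

Suppose the cut sends $k$ of the node's $m$ distinct cases to the left. A coin assigns the open gap between the $k$th and $(k+1)$st values to the left child with probability $k/m$, and otherwise to the right child.

This is Breiman's Forest-RI with a particular rule for the gap. The rule does not affect the partition of the training cases. Common software divides the gap at its midpoint; our proof uses the rule just given.

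Write $\Theta$ for the randomness of a tree, $h(\mathbf x,\Theta)=\pm1$ for its vote, and $mr=y_0E_\Theta h(\mathbf x_0,\Theta)$ for the margin. Put
$$s=E(mr),\qquad V=\mathrm{var}(mr),\qquad PE^*=P(mr\le0).$$
These average over the types and training set as well as the test case. They are the averaged forms of Breiman's strength, of the variance he expresses through the correlation between trees, and of the generalization error. As in his analysis, Chebyshev's inequality gives $PE^*\le V/s^2$ when $s>0$.

### 2.3. The boundary is reached

For $F=M^{a+o(1)}$, define
$$d=\big(\sqrt a-\sqrt{r/v}\big)_+,\qquad \tau=\frac{2v}{v+1},$$
$$\kappa_1=1-\theta-2\beta-2d^2+\tau a,\qquad \kappa_2=1-\theta-\beta-(2-\tau)d^2 .$$

**Theorem 2.3.** *Under Definitions 2.1 and 2.2, suppose $0<a<\min(1-\theta,\ \beta+d^2)$. Then*
$$s\ge M^{a-\beta-d^2-\theta-o(1)}, \tag{2}$$
$$V\le M^{2a-1-\theta+o(1)}\big(M^{-\tau a}+M^{-\beta-\tau d^2}\big). \tag{3}$$
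*Consequently $PE^*\le M^{-\min(\kappa_1,\kappa_2)+o(1)}$. The error of a single tree tends to $1/2$, and the probability that the test case meets a useful input in that tree tends to zero.*

**Theorem 2.4.** *Under Definitions 2.1 and 2.2, suppose that one of the following holds:*

*(i) there is no bagging and $r>r^*$;*

*(ii) there is bagging, $\beta\le5(1-\theta)/7$, and $r>r^*$;*

*(iii) there is bagging and $r>2r^*$.*

*Then $PE^*\to0$ for some $a$ allowed in Theorem 2.3. The error also tends to zero if only $M^2$ trees are grown and $F$ is chosen among the powers of two by the error on $\lceil\sqrt N\rceil$ held-out cases from each class.*

The last procedure needs no knowledge of $\beta$, $r$ or $g$. The matching lower bound is the analogue of the known Gaussian one.

**Theorem 2.5.** *Under Definition 2.1, suppose $N\int g^2\le(2r_0+o(1))L$ with $r_0<r^*$. Then every trained classifier has error at least $1/2-o(1)$. The same holds in example ii when $r_0<r^*$.*

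**Proof:** see Appendix II. □

In examples i and ii, therefore, the forests in parts (i) and (ii) of Theorem 2.4 succeed above the very boundary below which all methods fail. In the Gaussian example they succeed when $r_0>(\pi/2)r^*$, and all methods fail when $r_0<r^*$ (Fan et al., 2013, Theorem 1.1).

## 3. One input at one node

The assumptions of Theorem 2.3 are in force through Section 6. Fix $\delta>0$, sufficiently small in terms of $\theta,\beta,r,a$.

A quantity is *negligible* if it is $O(M^{-c})$ for every $c$. *Almost always* means outside an event of negligible probability. We write $A\lesssim B$ if $A\le M^{C\delta}B$ plus a negligible term, with $C$ independent of $\delta$. All bounds are uniform over the nodes concerned. Since $\delta$ is arbitrary, it suffices to prove (2) and (3) up to factors $M^{C\delta}$.

The *column* of input $j$ is $X_j=(\sigma_j,x_{0j},\dots,x_{Nj})$. Let $P^+$ be the law given $y_0=1$. Let $P^\circ$ be the law in which the test entries are replaced by independent uniform variables. Under both, the columns are independent and identically distributed. The symbols $P_\sigma,E_\sigma$ refer to the training entries of one column of type $\sigma$.

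Exchanging the two training classes and reversing all types reverses the vote. This *class symmetry* preserves $P^\circ$ and exchanges the laws given $y_0=\pm1$. So $s$ and $V$ can be computed under $P^+$, and the mean vote under $P^\circ$ is zero.

### 3.1. The change in the mean label

Fix an impure node with $m$ distinct cases. Let $\eta$ be the unweighted mean of their labels. Let $\nu$ be the unit mass at 1 if $v=1$, and the Poisson(1) law conditioned to be positive if $v=2$.

**Definition 3.1.** The node is *tiny* if $m<M^\delta$, and *large* if $m\ge NM^{-\delta}$. It is *typical* if it is not tiny, its weights are at most $L/\sqrt{\log L}$, and the fraction of its cases with weight $k$ and label $y$ is within $M^{-\delta/4}$ of $\nu(k)/2$ for all $k,y$.

Split the node at the best cut of an independent column, whose entries we write as $x_i$. Let $\eta_l,\eta_r$ be the mean labels of the children. Let $D$ be the mean label of the child receiving $x_0$, minus $\eta$, averaged over the coin. Integrals below are over $x_0$. Put
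$$\Phi_m(x)=\big(1+m\min(x,1-x)\big)^{-1/2},\qquad \Lambda_\sigma=\prod_i\big(1+\sigma y_ig(x_i)\big),$$
where the product is over the node. Note that $\int\Phi_m^2\lesssim1/m$.

**Lemma 3.2.** *For a column of any type, almost always*
$$|D|\lesssim\Phi_m(x_0)\ \text{ for all }x_0,\qquad \Big|\int D\Big|\lesssim 1/m. \tag{4}$$
*If the node is not large, then almost always*
$$|\Lambda_{\pm1}-1|\lesssim\sqrt{m/N}. \tag{5}$$
*If $0\le\psi\le1$ depends only on the order in which the column puts the node's cases, then*
$$|E^\circ(\psi D)|\lesssim\omega\,E^\circ\psi,\qquad \omega:=1/N+\varepsilon/\sqrt N. \tag{6}$$

**Proof:** Take independent $x_i$ with densities at most 2, and fixed $|e_i|\le1$. Almost always, for every interval $I$,
$$\Big|\sum_ie_i\big(1\{x_i\in I\}-P(x_i\in I)\big)\Big|\le L\sqrt{m|I|}+L^2. \tag{7}$$
This follows from Bernstein's inequality for intervals with endpoints on a grid of mesh $1/m$, since almost always each grid cell holds at most $L$ points.

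Let $t$ be either endpoint of the gap at a cut with $k$ cases on the left. Put $t'=\min(t,1-t)$ and $k'=\min(k,m-k)$. By (7) and $|g|\le\gamma$,
$$|k-mt|+\Big|\sum_{\rm left}(y_i-\eta)\Big|\le CL^2\big(\sqrt{mt'}+1\big).$$
Hence $1+mt\lesssim k$ and $1+mt'\lesssim k'$. It follows that $|\eta_l-\eta|\lesssim(1+mt)^{-1/2}$, and similarly on the right. This gives the first part of (4). For threshold $t$, the integral in (4) equals $(t-k/m)(\eta_l-\eta_r)$. The two factors have sizes $\lesssim\sqrt{k'}/m$ and $\lesssim1/\sqrt{k'}$, which gives the second part.

The terms of $\log\Lambda_\sigma$ have size $O(\gamma)$ and mean $O(\gamma^2)$ under each type. At a node that is not large, Hoeffding's inequality gives $|\log\Lambda_\sigma|\le CL\gamma\sqrt m=o(1)$ almost always. This proves (5).

At a large node, (6) follows from (4). For a null column, the rank of $x_0$ is uniform on $m+1$ positions, independently of the order of the training cases. Given that order, $x_0$ goes left with probability
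$$\frac{k}{m+1}+\frac1{m+1}\cdot\frac km=\frac km .$$
Thus $E_0(\psi\int D)=0$. At a node that is not large, (4) and (5) now give
$$|E^\circ(\psi D)|=\frac\varepsilon2\Big|\sum_{\sigma=\pm1}E_0\Big(\psi(\Lambda_\sigma-1)\int D\Big)\Big|\lesssim\frac{\varepsilon}{\sqrt N}E_0\psi .$$
Finally, $E_0\psi\le2E^\circ\psi$. □

### 3.2. The chance of winning

Let $n\le N$ be the total weight of the node, $\bar y$ its weighted mean label, and $c_i=w_i(y_i-\bar y)$. For a cut at $t$ with weights $n_l,n_r$ on the two sides, put
$$z(t)=\Big(\frac{n}{2vL\,n_ln_r}\Big)^{1/2}\sum_{x_i\le t}c_i .$$
The Gini decrease is $z(t)^2$ times a factor depending only on the node. So the winner has the largest *score* $Z=\max_t|z(t)|$. The *gain* of a column is
$$G=\sigma\int gD .$$
It is the average of $\sigma\Gamma(t)(\eta_l-\eta_r)$ over the coin, where $t$ is the threshold.

We also need to average over the position of the node in the sample. Take $N'$ cases, half in each class, with entries from a column of type $\sigma$. For a function $f$ of the node's entries and $x_0$, let $U_{N'}f$ be its average over all placements of the node's cases, with their weights, on distinct cases of the same class.

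Given $x_0$, this is a two-sample U-statistic. By Hoeffding's decomposition, its variance is
$$\sum_{(k,l)\ne(0,0)}b_{kl}\Big/\left[\binom{N'/2}{k}\binom{N'/2}{l}\right],$$
with $b_{kl}\ge0$ not depending on $N'$. Therefore, for $N'\le N$,
$$\mathrm{var}_\sigma(U_Nf)\le\frac{N'}N\,\mathrm{var}_\sigma(U_{N'}f). \tag{8}$$

**Lemma 3.3.** *Fix $u>0$ and put $u_\sigma=(u-|\sigma|\sqrt{r/v})_+$. At a typical node:*

*(a) $P_\sigma(Z\ge u)\le M^{-u_\sigma^2+o(1)}$.*

*(b) $P_0(Z\ge u\text{ and each child has at most }4m/5\text{ cases})\ge M^{-u^2-o(1)}$. If the node is the root, then $P_\sigma(Z\ge u)\ge M^{-u_\sigma^2-o(1)}$.*

*(c) For $\sigma\ne0$, $P_\sigma(Z\ge u,\ G<1/N)\le M^{-u^2+o(1)}$.*

*(d) With $N'=\min(N,4m)$, $E_\sigma(U_{N'}1\{Z\ge u\})^2\le M^{-\tau u_\sigma^2+o(1)}$.*

**Proof:** see Appendix I. □

**Definition 3.4.** A *contest* consists of an impure node and the score and mark of a rival. Let $\psi$ be the probability, over its own mark, that a given column beats the rival. The contest is *good* if the node is tiny and $E_0\psi\le L^2/F$, or if the node is typical and the rival's score is at least $\sqrt a-\delta$.

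**Lemma 3.5.** *Put $R_0=M^{-\tau a}$ and $R_{\pm1}=M^{-\tau d^2}$. In a good contest,*
$$E_0\psi\lesssim M^{-a},\qquad E_{\pm1}\psi\lesssim M^{-d^2}, \tag{9}$$
$$E_\sigma(U_N\psi)^2\lesssim R_\sigma,\qquad \int\mathrm{var}_\sigma\big(U_N(\psi D)\big)\lesssim R_\sigma/N, \tag{10}$$
$$\int\big(E_1(\psi D)-E_{-1}(\psi D)\big)^2\lesssim R_1/N. \tag{11}$$

**Proof:** At typical nodes, (9) is Lemma 3.3(a). At tiny nodes it holds because $d^2\le a$ and any $2m$ entries have joint density at most 2.

We next find $N'\le N$ with $N'\lesssim m$ and $E_\sigma(U_{N'}\psi)^2\lesssim R_\sigma$. At typical nodes, use Lemma 3.3(d). At tiny nodes, take $N'=4m^3$. Two independent placements share $k$ cases with probability at most $(2m^2/N')^k$. Given the entries in the first placement, each ordering of the second has null probability at most $1/(m-k)!\le m^k/m!$. Hence
$$E_\sigma(U_{N'}\psi)^2\le2(E_0\psi)^2\sum_{k\ge0}(2m^3/N')^k\lesssim M^{-2a}\le R_\sigma .$$

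The first part of (10) now follows from (8). By (8) and (4), the variance in the second part is $\lesssim(m/N)\Phi_m(x_0)^2R_\sigma$, and we integrate.

At a large node, the difference in (11) has size $\lesssim\Phi_mM^{-d^2}$ by (4) and (9). At other nodes it equals $E_0(\psi D(\Lambda_1-\Lambda_{-1}))$, which has size $\lesssim\sqrt{m/N}\,\Phi_mM^{-a}$. Both bounds imply (11), since $\tau\le2$. □

## 4. The path of a test case

Only the path of the test case matters for its vote. We generate it using one candidate set $C_k$, one family of marks and one coin for each step $k=0,1,\dots$. Let $\eta_k$ be the mean label at step $k$, and let $D_k=\eta_{k+1}-\eta_k$. After a leaf is reached, $\eta_k$ stays constant. Put
$$p=F/M,\qquad K=\lceil2M^\delta\rceil .$$
Since $a<1-\theta$, we have $p\le1/N$ for large $M$.

A candidate is *new* if it was not a candidate at an earlier step. A step is *fresh* if its winner is new, and *stale* otherwise. The *past* at step $k$ consists of the weights and the earlier marks, coins and winners, together with the columns of those winners. Even given the past and $C_0,\dots,C_k$, the columns of the new candidates are independent with their original law. They are also independent of all other columns.

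**Lemma 4.1.** *(a) Given the data, weights, marks, coins and all the winners, the candidate sets are independent. Under this conditioning, any given input is a losing candidate at any given step with probability at most $3p$, except on an event whose $\Theta$-probability is at most $N2^{-F}$.*

*(b) If $0\le H\le1$ is determined by the past at step $k$, then $E(H;\text{ step }k\text{ is stale})\le4kp\,EH$, up to a negligible term.*

**Proof:** The conditioning fixes every node on the path and the ranking of all inputs at that node. It requires only that each $C_k$ contain its winner and otherwise consist of lower-ranked inputs. So the losers form independent uniform subsets of those inputs. If fewer than $M/3$ inputs rank below a winner, then all $F$ candidates were in the bottom half. This has probability at most $2^{-F}$ per step, proving (a).

At a stale step, either $C_k$ contains an earlier winner or its winner was an earlier loser. The first has probability at most $kp$ given the past. Part (a) bounds the second by $3kp$. □

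**Lemma 4.2.** *Under $P^+$ and $P^\circ$, almost always the path has at most $K$ steps, all its nodes are tiny or typical, and every candidate faces a good contest against the best of the other candidates.*

**Proof:** *Typical nodes.* Almost always the weights are at most $L/\sqrt{\log L}$. By bounded differences, almost always the frequency of each weight in each class is within $L/\sqrt N$ of its limit. Also, almost always a grid of mesh $e^{-L^2}$ separates the training entries in every column. Each node of depth at most $k_0=M^{\delta/4}$ is then cut out by one of $\exp(O(k_0L^2))$ boxes, each defined by at most $k_0$ inequalities with thresholds on the grid.

Given types and weights, the cases fall independently into such a box of volume $b$, with probabilities $b(1+O(k_0\gamma))$. By Bernstein's inequality, almost always the count of every weight and label in every box is within $(Nbk_0L^3)^{1/2}+k_0L^3$ of its mean. If the node has $m\ge M^\delta$ cases, this forces $Nb$ to be of order $m$, and the deviations are $O(mL^{3/2}M^{-3\delta/8})$. Thus all nodes of depth at most $k_0$ are tiny or typical.

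*Length.* At each step before $K$, almost always at least $F/2$ candidates are new and null, since $Kp\to0$ and $\varepsilon\to0$. Consider a typical node and take $u$ slightly above $\sqrt a$. By Lemma 3.3(a) and $a<\beta+d^2$, a new column has $Z\ge u$ with probability $o(1/F)$.

By Lemma 3.3(b), with probability at least $M^{a-u^2-o(1)}$ exactly one new candidate has $Z\ge u$, and its children have at most $4m/5$ cases each. Choose $u$ so that this probability is at least $2M^{-\delta/8}$. This candidate wins unless the step is stale.

By Lemma 4.1(b), on any event in the past on which the node is typical, the node shrinks by a factor $4/5$ with conditional probability at least $M^{-\delta/8}$, up to a negligible unconditional error. Iterating, a block of $L^2M^{\delta/8}$ steps at typical nodes almost always includes such a step. After $O(L)$ blocks, which is fewer than $k_0$ steps, the node is tiny. Fewer than $M^\delta$ further steps reach a leaf.

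*Contests.* Each new null candidate is strong enough to be the rival in a good contest with probability at least $L^2/F$. At tiny nodes this follows from the definition, because the marks remove ties. At typical nodes it follows from Lemma 3.3(b). Almost always there are at least two such candidates. □

From now on, $h$ denotes $\eta_K$. This changes $s$ and $V$ negligibly and preserves $E^\circ h=0$.

**Lemma 4.3.** *If $k<K$ and $|H|\le1$ is determined by the past at step $k$, then*
$$|E^\circ(HD_k)|\lesssim(\omega+p)E^\circ|H| .$$

**Proof:** Stale steps are covered by Lemma 4.1(b). For each new candidate, condition on everything except its column and the current coin. Whether it wins depends only on how it orders the node. Apply (6) and sum over the new candidates. □

The three lemmas and their proofs also apply with $M-1$ inputs, when the number of candidates at each step is prescribed to be $F$ or $F-1$.

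## 5. Strength

Put $q=F\varepsilon M^{-d^2}$. Both $q$ and $\varepsilon/q$ tend to zero as powers of $M$, because $d^2<a<\beta+d^2$. To prove (2) we show that $q/N\lesssim s$.

Let $q_k$ be the $P^\circ$-probability that step $k$ is won by a useful input that has not won before. A new column is independent of the contest it faces. So (9) and Lemma 4.2 show that fresh steps contribute $\lesssim q$ to $q_k$. By Lemma 4.1(a), stale steps contribute at most $3Kp\,q_k$ plus a negligible term. Thus
$$q_k\lesssim q. \tag{12}$$

Set $\xi_k=\sigma_jg(x_{0j})$ if step $k$ is the first win of input $j$, and $\xi_k=0$ otherwise. Put $\Pi_k=\prod_{l<k}(1+\xi_l)=1+O(K\gamma)$. The path reads the test entries one at a time, and $\Pi_K$ is the likelihood ratio of $P^+$ to $P^\circ$ for the entries read.

This already gives $|E^+h|=O(K\gamma)=o(1)$. With (12), it proves the assertions about a single tree in Theorem 2.3. It also gives
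$$E^+h=E^\circ\big((\Pi_K-1)h\big)=\sum_{k<K}E^\circ(\Pi_k\xi_kh).$$

In the $k$th term, replace $h$ by $\eta_{k+1}$. By Lemma 4.3 and (12), the error is $\lesssim(\omega+p)\gamma q$. Next discard the event that step $k$ is stale. By Lemma 4.1(a), the error is $\lesssim p\gamma q$.

At a fresh step, the winner's test entry is uniform and played no part in its selection. Integrating over it removes the term $\xi_k\eta_k$ and turns $\xi_kD_k$ into the winner's gain $G_k$. Therefore
$$\Big|E^+h-\sum_{k<K}E^\circ(\Pi_kG_k;\text{ step }k\text{ is fresh})\Big|\lesssim(N^{-1/2}+\varepsilon)\,\frac qN . \tag{13}$$

Consider first nodes that are not large. For a new candidate with winning probability $\psi$, (4) and (5) give
$$|E^\circ(\psi G)|=\frac\varepsilon2\Big|E_0\Big(\psi(\Lambda_1-\Lambda_{-1})\int gD\Big)\Big|\lesssim\varepsilon\sqrt{\frac mN}\,\frac{\gamma}{\sqrt m}\,E^\circ\psi .$$
The winning probabilities sum to at most one. So these nodes contribute $\lesssim\varepsilon/N$ in absolute value to the sum in (13).

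At large nodes, almost always $|G_k|\lesssim1/N$ and the winning score is at least $\sqrt a-\delta$. By Lemma 3.3(c), the probability that some new useful candidate has such a score and has gain below $1/N$ is $\lesssim F\varepsilon M^{-a}\lesssim\varepsilon$. Thus the negative contribution of large nodes is also $\lesssim\varepsilon/N$.

Finally, consider the root, which is almost always typical, and take $u=\sqrt a+\delta$. By Lemma 3.3(b), (c) and $d^2<a$, a useful column has both $Z\ge u$ and $G\ge1/N$ with probability at least $M^{-d^2-C\delta}$. The other $F-1$ candidates all score below $u$ with probability $1-o(1)$. The positive contribution of the root is therefore at least $M^{-C\delta}q/N$.

For small $\delta$, this dominates the negative terms and the error in (13). This proves (2). □

## 6. Correlation

### 6.1. The vote is nearly additive

Let $h^{(j)}$ be the output when input $j$ is struck from every candidate set, with the same $\Theta$ and the same truncation at $K$ steps. Define $h^{(jl)}$ similarly. Put
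$$f=E_\Theta h,\qquad \varphi=E^+\big(h-h^{(1)}\mid X_1\big),\qquad \chi=P^+(\text{input 1 wins on the path}\mid X_1).$$

**Theorem 6.1.** *Up to a negligible term,*
$$\mathrm{var}^+(f)\le M\,E^+\varphi^2+CK^2p\,M\,E^+\chi^2 .$$
*The second term bounds the mean squared distance from $f$ to a sum of functions of single columns.*

The proof uses second differences, as in the iterated jackknife (Houdré, 1997).

**Proof:** All expectations over columns are under $P^+$. Let $P_j$ be the $\Theta$-probability that $j$ wins on the path. Let $P_{jl}$ be the $\Theta$-probability that both of the following occur:

- $j$ wins before any win of $l$;
- $l$ wins on the original path or on the path with $j$ struck out.

The two paths have at most $2K$ winners, so $\sum_lP_{jl}\le2KP_j$. The event also requires $l$ to be a loser at the first win of $j$, or a candidate at a later step. By Lemma 4.1(a), $P_{jl}\le(K+3)pP_j+N2^{-F}$. With $Q_1=\sum_jEP_j^2$ and $Q_2=\sum_{j\ne l}EP_{jl}^2$, it follows that, up to a negligible term,
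$$Q_2\le CK^2p\,Q_1. \tag{14}$$

Striking out $l$ changes $P_j$ by at most $P_{lj}$ and gives a function that does not depend on $X_l$. The Efron–Stein inequality, applied given $X_j$, yields $E\,\mathrm{var}(P_j\mid X_j)\le\sum_lEP_{lj}^2$. Summing over $j$ gives $Q_1\le ME\chi^2+Q_2$. Since $K^2p\to0$, (14) implies $Q_2\le CK^2pME\chi^2$, up to a negligible term.

Now take the Hoeffding decomposition of $f$ over columns. Its first-order terms have total variance $M\,\mathrm{var}(\varphi)$. The terms involving both $j$ and $l$ are the same for $f$ as for
$$\Delta_{jl}=E_\Theta\big(h-h^{(j)}-h^{(l)}+h^{(jl)}\big).$$
Outside the events defining $P_{jl}$ and $P_{lj}$, the four outputs cancel in pairs. So $|\Delta_{jl}|\le4(P_{jl}+P_{lj})$. The terms of order two and higher have total variance at most $\sum_{j<l}E\Delta_{jl}^2\le32Q_2$. □

### 6.2. The effect of one input

**Lemma 6.2.** *With $R=R_0+\varepsilon R_1$, we have $E^+\chi^2\lesssim p^2R$ and $E^+\varphi^2\lesssim p^2R/N$.*

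**Proof:** Define $\chi^\circ$ and $\varphi^\circ$ using $P^\circ$. The original path and the *reduced path*, on which input 1 is struck out, read at most $2K$ other test entries. Their likelihood ratio is $1+O(K\gamma)$. Since $h=h^{(1)}$ unless input 1 wins,
$$\chi\le2\chi^\circ,\qquad |\varphi-\varphi^\circ|\le CK\gamma\chi^\circ .$$
The law of $X_1$ under $P^+$ has density at most 2 relative to its law under $P^\circ$. It therefore suffices to prove both bounds under $P^\circ$.

*Reduction to one step.* Let $T$ be the time of the first win of input 1. On $\{T<K\}$,
$$h-h^{(1)}=D_T+(h-\eta_{T+1})-(h^{(1)}-\eta_T).$$
Take $H=1\{T=k,\ X_1\in B\}$, where $B$ is any measurable set. We claim that each increment $D'$ making up the last two terms satisfies $|E^\circ(HD')|\lesssim(\omega+p)E^\circ H$.

For steps after $k$ on the original path, this is Lemma 4.3. For steps after $k$ on the reduced path, condition on $X_1$, its marks and the steps at which it is a candidate. The reduced path is then a path on $M-1$ inputs, and $H$ is determined by its past. So Lemma 4.3 applies again.

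Step $k$ of the reduced path uses the runner-up to input 1. If the runner-up is new, the event that it is the runner-up and $T=k$ depends on its column only through the ordering of the node. Thus (6) applies. By Lemma 4.1(a), the conditional probability that it was an earlier winner or an earlier loser is at most $6Kp$. This proves the claim.

Since $B$ was arbitrary, we have, up to an error negligible in mean square,
$$\big|\varphi^\circ-E^\circ(D_T;\,T<K\mid X_1)\big|\lesssim(\omega+p)\chi^\circ. \tag{15}$$

*Averaging over nodes.* Let $A_k$ be the event that input 1 belongs to $C_k$ and would beat the winner at step $k$ of the reduced path. Let $D_k'$ be the increment it would produce there. Then $T$ is the first $k$ for which $A_k$ occurs. A later occurrence requires input 1 to be drawn again. So replacing $D_T1\{T<K\}$ by $\sum_{k<K}1_{A_k}D_k'$ in (15) adds an error of at most $2Kp\chi^\circ$.

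Given $1\in C_k$, the contest at step $k$ of the reduced path is independent of $X_1$. Write $\langle\cdot\rangle_k$ for the average over this contest, with $\psi=0$ if the path has ended. By Lemma 4.2, we may also set $\psi=0$ when the contest is not good.

The law of the contest is invariant under permutations of the cases within each class. Hence, up to errors negligible in mean square,
$$\chi^\circ\le p\sum_{k<K}\langle U_N\psi\rangle_k,\qquad \Big|\varphi^\circ-p\sum_{k<K}\langle U_N(\psi D)\rangle_k\Big|\lesssim(\omega+p)\chi^\circ. \tag{16}$$
Jensen's inequality and (10) give $E^\circ(\chi^\circ)^2\lesssim p^2R$. Since $\omega+p\lesssim N^{-1/2}$, the right side of the second inequality in (16) has mean square $\lesssim p^2R/N$.

It remains to bound $\langle U_N(\psi D)\rangle_k$. Given the type $\sigma$ and the test entry of input 1, its variance integrates to $\lesssim R_\sigma/N$, by (10) and Jensen's inequality. Its conditional mean is $\langle E_\sigma(\psi D)\rangle_k$.

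Exchanging the classes preserves the law of the contest and turns $E_\sigma(\psi D)$ into $-E_{-\sigma}(\psi D)$. The conditional mean therefore equals
$$\tfrac12\big\langle E_\sigma(\psi D)-E_{-\sigma}(\psi D)\big\rangle_k .$$
This is zero for $\sigma=0$. For $\sigma\ne0$, its integrated square is $\lesssim R_1/N$ by (11). Averaging over $\sigma$ finishes the proof. □

Theorem 6.1, Lemma 6.2 and $p\le1/N$ give $V\lesssim Mp^2R/N$, which is (3). Dividing (3) by the square of (2) completes the proof of Theorem 2.3.

## 7. Choosing the number of inputs

**Proof of Theorem 2.4:** We first find $0<a<1-\theta$ with $\kappa_1,\kappa_2>0$.

In case (i), $\tau=1$, so $\kappa_2\ge\kappa_1/2$ whenever $a\le1-\theta$. If $4r<1-\theta$, take $a=4r$. Then $d^2=r$ and $\kappa_1=1-\theta-2\beta+2r$. This is positive because $r>r^*\ge\beta-(1-\theta)/2$.

If $4r\ge1-\theta$, take $a$ just below $1-\theta$. At $a=1-\theta$, positivity of $\kappa_1$ means
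$$\sqrt r>\sqrt{1-\theta}-\sqrt{1-\theta-\beta}.$$
For $\beta\ge3(1-\theta)/4$ this is $r>r^*$. For smaller $\beta$ it follows from $4r\ge1-\theta$.

In case (ii), $r^*=\beta-(1-\theta)/2\le3(1-\theta)/14$. Take
$$a=\tfrac92r^*\le\tfrac{27}{28}(1-\theta).$$
At $r=r^*$ we would have $d^2=2r^*$, $\kappa_1=0$ and $\kappa_2=(1-\theta)/2-7r^*/3\ge0$. For $r>r^*$, $d$ is strictly smaller, so both exponents are positive.

In case (iii), use the $a$ from case (i) with $r/2$ in place of $r$. The value of $d$ is the same, and neither exponent decreases when $\tau$ increases.

If the chosen $a$ violates $a<\beta+d^2$, let $a_0\le a$ be the smallest positive solution of $a_0=\beta+d(a_0)^2$. At $a_0$, both exponents are at least $1-\theta-a_0>0$. A value just below $a_0$ therefore meets all the conditions. Theorem 2.3 gives $V/s^2\to0$.

Thus $mr\ge s/2$ with probability tending to one. Since $\kappa_1>0$, (2) gives $s\ge M^{-(1+\theta)/2}$ for large $M$. On the event $mr\ge s/2$, a vote of $M^2$ trees errs with probability at most $\exp(-M^2s^2/8)\to0$.

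Finally, holding out $2\lceil\sqrt N\rceil$ cases preserves the class balance and the values of $\theta$ and $r$. One of the $O(L)$ powers of two is $M^{a+o(1)}$. By Hoeffding's inequality, the held-out errors of all these forests are uniformly within $o(1)$ of their true errors, in probability. So the selected forest has error tending to zero. □

## 8. Remarks and conclusions

The proof identifies what the forest does on these data. A contest among $M^a$ candidates imposes a threshold near $\sqrt a$ on the score. Averaging over trees then combines the inputs that pass, almost additively. The strength comes from large nodes. The many splits that fit noise lower in the tree cancel well enough that growing to purity does not move the boundary.

Bagging has two opposing effects. It replaces $r$ by $r/2$ within a tree, and it raises the decorrelation exponent $\tau$ from 1 to $4/3$. When $\beta\le5(1-\theta)/7$, the second effect fully repays the first, provided $a$ is raised from $4r^*$ to $9r^*/2$.

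Breiman (2001, Section 13) mentioned, skeptically, a Bayesian view of forests. The following observation is an interpretation and is not used in the proofs. With bagging, an input whose full-sample score is $u$ clears the root threshold with probability about $M^{-2(\sqrt a-u/\sqrt2)_+^2}$. In example i, the posterior odds that it is useful are about $M^{-\beta+2u\sqrt r-r}$. When $a=9r/2$, the two exponents have the same slope at $u=2\sqrt r$, the score that supplies most of the strength. Near that score, the forest weights inputs roughly in proportion to their posterior odds.

The results have definite limits.

- The proof uses conditional independence, exact class balance and the gap rule. If the training labels are fair coin tosses, balance can be restored by discarding $o(N)$ cases. We do not know whether the midpoint rule gives the same boundary.
- The conditions on $F$ are sufficient. We have not shown that they are necessary, or that $5/7$ and $\pi/2$ cannot be improved.
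- Breiman's own example, with binary inputs, ten classes and $N=M$, lies outside the model.

## Appendix I: Tails of the Gini score

Fix a typical node. Then $n$ is of order $m$, both $\bar y$ and $\eta$ are $O(M^{-\delta/5})$, and $\sum c_i^2=(v+o(1))n$. To include changes of measure, we allow independent entries with any densities $1+g_i$ satisfying $|g_i|\le L^3/\sqrt m$.

Put $t_0=L^{20}/m$. A threshold $t$ is *interior* if $t(1-t)\ge t_0$, and is an *end* threshold otherwise.

**Interior thresholds.** For a vector $e$ with sum zero and entries $O(L)$, put
$$\zeta_e(t)=\frac{\sum_ie_i1\{x_i\le t\}}{\sqrt{2vLn\,t(1-t)}},\qquad \tilde\zeta_e=\zeta_e-E\zeta_e .$$
By (7), almost always $z=(1+o(1))\zeta_c$ throughout the interior. If $\sum e_i^2\le(b+o(1))vn$ for a constant $b>0$, Bernstein's inequality gives, at each interior $t$,
$$P\big(\pm\tilde\zeta_e(t)\ge u\big)\le M^{-u^2/b+o(1)}. \tag{A1}$$

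Take a grid of mesh $L^{-6}$ in $\log(t/(1-t))$. It has $O(L^7)$ interior points. By (7), almost always $\tilde\zeta_e$ varies by $o(1)$ between adjacent points. So (A1) also holds for the supremum over the interior.

For a column of type $\sigma$,
$$E\zeta_c(t)=\frac{\sigma\Gamma(t)\,n(1-\bar y^2)}{\sqrt{2vLn\,t(1-t)}}. \tag{A2}$$
By (1), its absolute value is at most $|\sigma|\sqrt{r/v}+o(1)$. Equality holds up to $o(1)$ at the root when $t=1/2$.

**End thresholds.** Let $Y$ be a fair sign independent of a weight $W$. Consider the inequality
$$E\exp(\lambda WY-b\lambda^2W/2)\le1\quad\text{for all }\lambda. \tag{A3}$$
It holds for $W=1$ and $b=1$. It also holds for $W$ Poisson with mean $\alpha$ and $b\ge1+\alpha$. To see this, take $b=1+\alpha$. The logarithm of the left side is
$$\alpha\big(e^{-b\lambda^2/2}\cosh\lambda-1\big)+\log\cosh\big(\alpha e^{-b\lambda^2/2}\sinh\lambda\big).$$
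Using $\cosh x\le e^{x^2/2}$ and $|\sinh x|\le|x|e^{x^2/6}$, this is at most
$$\alpha\big[e^{-\alpha\lambda^2/2}(1+\alpha\lambda^2/2)-1\big]\le0 .$$
Inequality (A3) is preserved by mixtures and by conditioning on $W>0$. In particular, it holds for $\nu$ with $b=v$.

Suppose a population of at least $M^\delta$ cases has weights $o(L)$, and the frequencies of the pairs $(w,y)$ are within $M^{-\delta/5}$ of a law satisfying (A3). Put the cases in uniformly random order. For $j\le L^{21}$ and $\ell,x>0$,
$$P\Big(\sum_{i\le j}w_i=\ell,\ \ \pm\sum_{i\le j}w_iy_i\ge x\Big)\le2e^{-x^2/(2b\ell)}. \tag{A4}$$
Indeed, the integrand in (A3) is at most $e^{w/(2b)}=M^{o(1)}$ on the population. Its population mean is therefore at most $1+M^{-\delta/6}$. Sampling $j$ cases without replacement, rather than with replacement, increases probabilities by a factor of at most $1+o(1)$. Markov's inequality with $\lambda=\pm x/(b\ell)$ gives (A4).

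Almost always each of $[0,2t_0]$ and $[1-2t_0,1]$ contains at most $L^{21}$ cases. On this event, the configuration in either interval has likelihood ratio $\exp(O(L^{24}/\sqrt m))=1+o(1)$ relative to uniform entries. At a left end cut,
$$z=(1+o(1))\sum_{\rm left}w_iy_i\big/\sqrt{2vLn_l}+o(1),$$
and the right end is symmetric. Summing (A4) over $j\le L^{21}$ and $\ell\le L^{22}$ gives
$$P\big(|z(t)|\ge u\text{ at some end threshold}\big)\le M^{-u^2+o(1)}. \tag{A5}$$

**Proof of Lemma 3.3(a):** Combine (A1), (A2) and (A5). □

**Proof of (b):** Fix $u'>u$. Let $Q$ give the entries densities $1+\lambda c_i\,\mathrm{sgn}(1/2-x)$, where $\lambda=u'\sqrt{2L/(vn)}$. Its relative entropy with respect to $P_0$ is $\mathcal K=(u'^2+o(1))L$. Under $Q$,
$$E\zeta_c(t)=(u'+o(1))\sqrt{\min(t,1-t)/\max(t,1-t)}.$$
By (A1) and (A5), with $Q$-probability tending to one the score is at least $u$ and the best cut lies in $[1/4,3/4]$. By (7), each child then has at most $4m/5$ cases.

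For any event $A$, the entropy inequality gives $\log P_0(A)\ge-(\mathcal K+\log2)/Q(A)$. Letting $u'$ decrease to $u$ proves the first assertion.

For a useful column at the root, add the same kind of perturbation to $1+\sigma y_ig$. Give it the sign of $\sigma\Gamma(1/2)$, and use $(u'-\sqrt{r/v})_+$ in place of $u'$. Then $|E\zeta_c(1/2)|\ge u'-o(1)$ by (A2). The relative entropy with respect to $P_\sigma$ is $((u'-\sqrt{r/v})_+^2+o(1))L$, and the same argument applies. □

**Proof of (c):** End thresholds are covered by (A5). Put $e_i=(n/m)(y_i-\eta)$. Typicality gives
$$\sum(c_i-e_i)^2\le(1+o(1))vn,\qquad E\zeta_{c-e}=o(1).$$
By (7) and (A2), almost always, throughout the interior,
$$\sigma\Gamma(t)(\eta_l-\eta_r)=(1+o(1))\,\frac{2vL}{n}\,\zeta_e(t)\,E\zeta_c(t).$$
Fix a small $\alpha>0$. Suppose that $z(t)\ge u$ and the left side is below $1/N$. Since $n\le N$ and $L\to\infty$, either $E\zeta_c(t)<\alpha$ or $\zeta_e(t)<\alpha$. So one of $\tilde\zeta_c(t)$ and $\tilde\zeta_{c-e}(t)$ is at least $u-\alpha-o(1)$. The case $z(t)\le-u$ is symmetric. Apply (A1) to both suprema and let $\alpha$ decrease to zero. □

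**Proof of (d):** For $v=1$, this follows from (a), since the average lies in $[0,1]$. Let $v=2$. We may assume $u_\sigma>0$. Apart from a negligible event, $\{Z\ge u\}$ is covered by $L^{O(1)}$ events of two kinds:

1. At a given interior grid point, $\pm\tilde\zeta_c(t)\ge u_\sigma-o(1)$.
2. The first, or last, $j\le L^{21}$ of the $N'$ cases lie in an end interval, have total weight $\ell$, and satisfy $\pm\sum w_iy_i\ge(u-o(1))\sqrt{4L\ell}$. Cases outside the placement have weight zero.

By Minkowski's inequality, it suffices to bound the probability that any one of these events occurs for both of two independent placements. Denote their weights by $w,w'$ and their coefficients by $c,c'$.

We have $n\le N'$. By hypergeometric concentration, almost always the frequencies of $(y,w,w')$ are within $L^{O(1)}M^{-\delta/4}$ of the following law. The label is a fair sign, and the two weights are independent of it and of each other. Each weight is Poisson(1) with probability $n/N'$ and zero otherwise.

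It follows that $\sum c_ic_i'\le(1+o(1))n$, so $\sum(c_i+c_i')^2\le(3+o(1))vn$. If an event of the first kind occurs twice, then $\pm\tilde\zeta_{c+c'}(t)\ge2u_\sigma-o(1)$. By (A1), this has probability at most $M^{-4u_\sigma^2/3+o(1)}$.

Under the law just described, $w+w'$ is a mixture of Poisson variables with means 0, 1 and 2. So it satisfies (A3) with $b=3$. If an event of the second kind occurs twice, the combined weight is $2\ell$ and the combined signed sum is at least $2(u-o(1))\sqrt{4L\ell}$. By (A4) and the likelihood ratio bound for the ends, this has probability at most $M^{-4u^2/3+o(1)}$. Since $\tau=4/3$, the proof is complete. □

## Appendix II: The lower bound

**Proof of Theorem 2.5:** We adapt the Hellinger distance approach used for Gaussian inputs (Jin, 2009). Allow a useful input to have density $1+g_{\sigma y}$ relative to the null law, where
$$|g_{\pm1}|\le\gamma,\qquad N\,E_0g_{\pm1}^2\le(2r_0+o(1))L .$$
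This covers both assertions.

Put $\Lambda_\sigma=\prod_{i=1}^N(1+g_{\sigma y_i}(x_i))$. Given $y_0=\pm1$, the observed entries of one column have density
$$f_\pm=1-\varepsilon+\frac\varepsilon2\sum_{\sigma=\pm1}\Lambda_\sigma\big(1+g_{\pm\sigma}(x_0)\big).$$
For $0<\lambda\le1$,
$$\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac{(f_+-f_-)^2}{f_++f_-}\le C\gamma^2\sum_\sigma\min\big(\varepsilon\Lambda_\sigma,(\varepsilon\Lambda_\sigma)^2\big)\le C\gamma^2\sum_\sigma(\varepsilon\Lambda_\sigma)^{1+\lambda}.$$
Taylor expansion gives $E_0\Lambda_\sigma^{1+\lambda}\le M^{\lambda(1+\lambda)r_0+o(1)}$. Squared Hellinger distance is subadditive over independent columns. For the whole data set it is therefore at most
$$M^{1-\theta-(1+\lambda)\beta+\lambda(1+\lambda)r_0+o(1)}.$$

Take $\lambda=1$ if $\beta\le3(1-\theta)/4$, and $\lambda=\sqrt{(1-\theta-\beta)/r^*}$ otherwise. In both cases the exponent vanishes at $r_0=r^*$ and is negative below it. The laws of all the observations given $y_0=1$ and given $y_0=-1$ thus have total variation distance tending to zero. Every classifier has error at least $1/2-o(1)$. □
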